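# One Swap Stabilizes, Relabeling Calibrates: Intrinsic Gauge and the O(G) Conjecture for Finite Worlds Without Binary Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

Part of a world model's hidden gauge belongs to its innovation labels, and part to the world. We study this split for finite irreducible worlds. Equally likely innovation symbols with the same code update form a *bundle*, and can be relabeled state by state without changing the world, the code, or its kernel. If no bundle has exactly two symbols, we prove that a memoryless relabeling, computable in polynomial time, reduces the residual gauge to an explicit lower bound that holds even for history-dependent relabelings.

In graph terms, this proves the O(G) conjecture of Ashley, Marcus and Tuncel (1997), and the bunchy factor conjecture, for every finite strongly connected graph whose minimal right-resolving factor has no edge of multiplicity exactly two. The road coloring theorem in out-degree at least three is a special case. The main tool concerns finite transitive permutation groups: of two self-maps that differ at exactly one point, at least one generates with the group an automaton having a nontrivial stable pair. We also cover two kinds of binary bundle, but do not settle the general binary case.

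## 1 Introduction

An equivariant world model updates its latent with an innovation, such as a pose increment, and keeps whatever offset it started with. Anonymous (2026) call this offset the gauge. In their free class, and for a specified innovation, exact equivariant emission is possible precisely when the invariant code carries the gauge. Their Appendix G shows in one example that another noise variable with the same law changes the answer.

How much of the gauge is a property of the world? We fix the world, the code and the innovation kernel, and vary only the innovation labels. We then count the states that remain possible after a long innovation history.

**Two conjectures, three known boundaries.** For finite worlds, this question meets the O(G) conjecture of Ashley et al. (1997) and the bunchy factor conjecture of MacDonald (2022). Both generalize the road coloring problem (Adler et al., 1977). The published cases impose one of three restrictions:

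- The *code* is constant or cyclic (Trahtman, 2009; Béal & Perrin, 2014; MacDonald, 2022).
- The *branching* is almost or weakly almost bunchy, so two symbols can be made to disagree at a single state (MacDonald, 2022; Morrison, 2022).
- The *dynamics* are invertible under some labeling, which gives the bunchy factor conjecture (Kari, 2003; Morrison, 2022).

We need none of these. Our restriction concerns only bundles with exactly two symbols.

The answer is a blind quotient. Identify any two states reached from one state by symbols of one bundle, and propagate these identifications. No relabeling affects this quotient, so its gauge is intrinsic. Under our restriction, all remaining gauge can be removed at once.

**Contributions.**

1. We prove a dichotomy for a finite transitive group and two maps differing at one point (Theorem 4.1). In particular, a primitive group synchronizes at least one of the two maps.
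2. We show that if a bundle of at least three symbols branches, then one of two explicit labelings, differing by a single swap, has a nontrivial stable pair (Theorem 5.1 and Appendix C.2).
3. For finite irreducible worlds without binary bundles, we determine the least residual gauge and attain it in polynomial time (Proposition 3.1 and Theorem 5.2).
4. We prove both conjectures for strongly connected graphs whose minimal factor has no edge of multiplicity two (Theorem 6.1).

The last two results also allow binary bundles that do not branch or are not needed for connectivity.

## 2 Setup: Innovations, Relabelings, and Residual Gauge

Let $\mathcal X$ be a finite set of states, $Z$ a finite set of codes, and $\pi:\mathcal X\to Z$ a surjection with fibres $\mathcal X_v$. Each code $v$ has its own finite nonempty set $\mathcal J_v$ of innovation symbols. A symbol $j\in\mathcal J_v$ has a probability $K(v;j)>0$ and a next code $\Phi(v,j)$. The *emitter* sends $x\in\mathcal X_v$ to $x\cdot j\in\mathcal X_{\Phi(v,j)}$.

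Start from a state $X_0$ of full support, and set
$$
V_t=\pi(X_t),\qquad \mathcal L(J_{t+1}\mid X_0,J_{1:t})=K(V_t;\cdot),\qquad X_{t+1}=X_t\cdot J_{t+1}.
$$
The transition graph has one edge from $x$ to $x\cdot j$ for each $j$. A *world* is such a system whose transition graph is strongly connected.

A *word* is a finite symbol sequence allowed by $\Phi$. A word from $v$ to $v'$ maps $\mathcal X_v$ into $\mathcal X_{v'}$, and it is *closed* if $v=v'$. Maps act on the right.

**Definition 2.1 (Bundles and relabelings).** Fix a partition of each $\mathcal J_v$ into *bundles*, such that the symbols in a bundle have equal probability and equal next code. A *relabeling* $\sigma$ chooses, for each state $x$, a permutation $\sigma_x$ of $\mathcal J_{\pi(x)}$ that preserves every bundle. The new innovation and emitter are
$$
J^\sigma_{t+1}=\sigma_{X_t}^{-1}(J_{t+1}),\qquad x\cdot_\sigma j=x\cdot\sigma_x(j).
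$$

The state trajectory, the code trajectory, $K$ and $\Phi$ are unchanged. With the coarsest partition, these are all the state-dependent permutations of symbols that preserve $K$ and $\Phi$. A finer partition can protect labels with a fixed meaning, such as actions.

**Definition 2.2 (Residual gauge and stability).** The *residual gauge size* is
$$
r(\sigma)=\min_{v,w}\,|\mathcal X_v\cdot_\sigma w|.
$$
Sets attaining this minimum are *minimal images*. Two states in one fibre are *stable*, written $x\sim y$, if every word $u$ from their code has a continuation $u'$ such that $uu'$ merges them. A stable pair is *nontrivial* if $x\ne y$.

Given $V_0$ and $J^\sigma_{1:t}$, the possible values of $X_t$ form the set $\mathcal X_{V_0}\cdot_\sigma J^\sigma_{1:t}$. Its size never falls below $r(\sigma)$, and it reaches $r(\sigma)$ after a time with exponential tail (Appendix A). Thus $r(\sigma)$ is the number of values that an exact calibration message eventually needs. If $r(\sigma)=1$, a latent started anywhere in the correct fibre eventually equals the true state.

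A *congruence* is an equivalence relation within fibres that every symbol preserves. Its quotient is again a world, with the same codes, symbols and bundles.

**Lemma 2.3 (Known stability reduction).** *Stability is a congruence. Any relabeling of $\mathcal X/{\sim}$ lifts to a relabeling of $\mathcal X$ under which two states are stable whenever their classes are.*

This reduction is due to Culik et al. (2002) and Kari (2003); see MacDonald (2022) for general codes. Appendix A includes a proof.

## 3 Some gauge survives every relabeling

Call $x\cdot j$ and $x\cdot j'$ *siblings* when $j$ and $j'$ share a bundle. A bundle is *bunched* if its siblings always coincide. Let $\beta$ be the least congruence containing all sibling pairs.

An equivalence relation that contains the siblings is preserved by one labeling exactly when it is preserved by all. Hence the *blind quotient* $\mathcal B=\mathcal X/\beta$ does not depend on the labeling, and all symbols of a bundle act identically on it. This is the counterpart of MacDonald's maximal bunchy factor. Define
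$$
r_*=\text{the residual gauge size of }\mathcal B,\qquad \mathcal O=\mathcal B/{\sim}.
$$

**Proposition 3.1 (Intrinsic gauge).** *At each time $t$, relabel $J_{t+1}$ by a bundle-preserving permutation that is any function of $(X_0,J_{1:t})$. Given $V_0$ and the first $t$ relabeled symbols, at least $r_*$ values of $X_t$ have positive probability. In particular, $r(\sigma)\ge r_*$ for every $\sigma$.*

*Proof.* Fix $V_0=v$ and the relabeled word $w$. Each $x\in\mathcal X_v$ recursively determines a trajectory of positive probability that starts at $x$ and has relabeled word $w$. Its original symbols lie in the same bundles as those of $w$, so it ends in the class $[x]_\beta\cdot w$. There are at least $r_*$ such classes. □

**Example 3.2 (Hard transport).** Let $\mathcal X$ be a finite group $G$, with one code and $q\cdot j=q\delta_j$ for generators $\delta_j$. The canonical innovation has $r=|G|$. The classes of $\beta$ are the cosets of the normal subgroup $N$ generated by the elements $\delta_j^{-1}\delta_{j'}$ with $j,j'$ in one bundle. Thus $r_*=|G:N|$. If $G$ is simple, one bundle containing two distinct increments already gives $r_*=1$.

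Attaining this bound can require labels that depend on the pose. If the emitter commutes with a free action of $G$ on each fibre, every image is $G$-invariant, and so $r\ge|G|$.

## 4 The one-point dichotomy

Let $\Gamma$ be a transitive permutation group on a finite set $\Omega$. Let $f_0,f_1:\Omega\to\Omega$ differ at exactly one point $p$. A word $w$ over $\Gamma\cup\{f\}$ has two evaluations, $w_0$ and $w_1$, obtained by reading $f$ as $f_0$ or as $f_1$. The word is *common* if $w_0=w_1$.

Maps act linearly on $\mathbb R^\Omega$ by $\delta_xh=\delta_{xh}$, where $\delta_x$ is a basis vector. Put
$$
R_i=\operatorname{span}\{\mathbf 1_\Omega\,w_i: w\text{ a word}\}.
$$
An *eraser* is a word $e$ such that $we$ is common for every word $w$. A *witness* is a triple $(i,x,y)$ such that $x\ne y$, $\delta_x-\delta_y\in R_i$, and some $w_i$ merges $x$ and $y$.

**Theorem 4.1 (One-point dichotomy).** *If $\Gamma$ is transitive on the finite set $\Omega$ and $f_0,f_1$ differ at exactly one point, then there is an eraser or a witness.*

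*Proof idea.* We pass to smaller sets while keeping both hypotheses. A common non-injective word gives such a set directly. If there is none, we construct two retractions onto a proper subset $Y$ that differ only at $p$.

Whenever a group element moves $Y$ away from $p$, the two retractions return it to $Y$ by the same permutation. If these group elements generate $\Gamma$, a product-set inequality of Olson shows that the resulting permutations are transitive on $Y$. Otherwise the retractions move points of only one block, and we localize to a sub-block. Appendix B gives the full proof. □

**Corollary 4.2.** *Under the same hypotheses, at least one of the automata $\Gamma\cup\{f_0\}$ and $\Gamma\cup\{f_1\}$ has a nontrivial stable pair. If $\Gamma$ is primitive, at least one of them generates a constant map.*

Taking $f_0$ to be a permutation recovers the theorem of Rystsov (1995) that primitive groups synchronize all maps of rank $|\Omega|-1$.

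Table 1: Neither hypothesis of Theorem 4.1 can be dropped. Maps are given as lists of values.

| Removed hypothesis | Example | Why the conclusion fails |
|---|---|---|
| Only one point differs | $\Gamma=C_2$, $f_0=(0,1)$, $f_1=(1,0)$ | Every word is bijective. |
| Transitivity | $\Gamma$ trivial, $f_0=(0,1,0,1)$, $f_1=(0,1,1,1)$ | Only the empty word is common. The zero-sum parts of $R_0,R_1$ are spanned by $(1,1,-1,-1)$ and $(0,2,-1,-1)$. |

## 5 What one swap buys

A world need not contain a permutation group. The next theorem extracts one from the symbols that a swap leaves alone.

**Theorem 5.1 (One swap stabilizes).** *In a world, let $b,b'$ be symbols of one bundle, and let $p$ be a state with $p\cdot b\ne p\cdot b'$. Suppose every state in the fibre of $p$ is sent to $p$ by some word containing neither $b$ nor $b'$. Then the given labeling, or the one obtained by swapping $b$ and $b'$ at $p$ alone, has a nontrivial stable pair.*

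Call a bundle *admissible* if at least one of the following holds:

- it does not have exactly two symbols;
- it is bunched;
- the transition graph stays strongly connected when the edges of that bundle are deleted.

Admissibility does not depend on the labeling, and it passes to quotients.

**Theorem 5.2 (Relabeling attains the intrinsic gauge).** *Every world has a relabeling $\sigma$ under which all sibling pairs of admissible bundles are stable. It can be computed in polynomial time from the labeled transition graph and the bundles. If every bundle is admissible, in particular if no bundle has exactly two symbols, then the stable quotient under $\sigma$ is $\mathcal O$ and*
$$
\boxed{\,r(\sigma)=r_*.\,}
$$

*Proof roadmap.* For Theorem 5.1, restrict to the smallest image of a word on which the two labelings agree. The words on which they agree induce a transitive group there. A shortest disagreement supplies two maps differing at one point, so Theorem 4.1 applies.

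For Theorem 5.2, choose a branching state $p$. A third symbol of the bundle can label a tree of shortest paths to $p$, leaving two symbols free for the swap. Test the two labelings, take a stable quotient, and repeat. The proofs are in Appendix C. □

When all bundles are admissible, Proposition 3.1 shows that giving the relabeling unlimited memory cannot improve on this result.

## 6 A canonical synchronizing factor

Graphs in this section are finite, directed and strongly connected, with at least one edge. Loops and parallel edges are allowed.

A *right-resolver* $\mathcal G\to\mathcal H$ is a surjective homomorphism that is bijective on the outgoing edges of each vertex. It makes $\mathcal G$ a world whose codes and symbols are the vertices and edges of $\mathcal H$, with uniform $K$. It is *synchronizing* if all pairs in each fibre are stable. We write $\mathcal H\le_S\mathcal G$ when a synchronizing right-resolver exists.

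We use one published fact (Ashley et al., 1997, Theorem 3.2 and Corollary 3.3(a); see MacDonald, 2022, Theorem 2.2). Every graph $\mathcal G$ has a unique minimal right-resolving factor $M(\mathcal G)$, up to isomorphism, and all right-resolvers onto it have the same vertex map.

Take the classes of parallel edges of $M(\mathcal G)$ as bundles. The right-resolvers onto $M(\mathcal G)$ are then exactly the relabelings of any one of them. The graph $\mathcal G$ is *bunchy* if every bundle is bunched.

The **bunchy factor conjecture** says that every $\mathcal G$ has a bunchy synchronizing factor. The **O(G) conjecture** says that $\{\mathcal H:\mathcal H\le_S\mathcal G\}$ has a unique $\le_S$-minimal element.

**Theorem 6.1 (Both conjectures for admissible bundles).** *Suppose every bundle of $\mathcal G$ is admissible. This holds whenever no entry of the adjacency matrix of $M(\mathcal G)$ equals two. Then $\mathcal O$ is a bunchy synchronizing factor of $\mathcal G$, and*
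$$
\mathcal O\le_S\mathcal H\qquad\text{for every }\mathcal H\le_S\mathcal G.
$$
*Hence both conjectures hold for $\mathcal G$.*

The proof is in Appendix D. If $\mathcal G$ has constant out-degree $d\ge3$, there is one bundle and $\mathcal O$ is a cycle of $d$-fold edges. If $\mathcal G$ is also aperiodic, that cycle has one vertex. This gives the road coloring theorem for $d\ge3$.

## 7 Related work

**Gauge and innovation.** The distinction between a specified innovation and auxiliary noise comes from Anonymous (2026), building on Bloem-Reddy & Teh (2020). We study the intermediate option of relabeling the given innovation without adding randomness.

**Road coloring and right-resolvers.** Ashley et al. (1997) posed the O(G) conjecture while classifying one-sided Markov chains. Induction through stable quotients is due to Culik et al. (2002) and Kari (2003). Kari obtains a stable pair by one swap from an invertible labeling. Morrison (2022) extends that argument to bi-resolving graphs, the setting to which Example 3.2 belongs. Theorem 5.1 also uses one swap, but requires no invertible labeling.

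Trahtman (2009) and MacDonald (2022) construct a coloring with a unique tallest tree. We use only the simplest instance of that criterion, a map that misses one point; see also Berlinkov & Nicaud (2018).

**Groups and product sets.** Araújo et al. (2017) survey the maps that primitive groups synchronize. The inequality that preserves transitivity in our descent is due to Olson (1984). We reproduce a proof by the atom method of Hamidoune (1984).

## 8 Limitations and conclusion

We do not prove either conjecture in full. In a binary bundle the swap uses both symbols, leaving none for the tree of paths. Our theorem therefore does not subsume the known binary cases, including road coloring in out-degree two.

The results concern finite worlds with known transitions and make no claim about training. Relabeling also needs exact ties in probability, such as those produced by symmetry. Without ties, every bundle is a singleton and the entire gauge is intrinsic.

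For worlds with admissible bundles, the blind quotient determines exactly how much calibration is unavoidable, and one memoryless choice of innovation removes the rest.

## A Stability and minimal images

Fix a labeling with residual gauge size $r$. Every applicable word is injective on a minimal image and sends it to another minimal image.

Any code can be reached from any other, so each code has a closed word whose image has size $r$. Choose one such word per code. These words have bounded length and probabilities bounded away from zero, which gives the exponential tail stated in Section 2.

### A.1 Proof of Lemma 2.3

Stability is reflexive and symmetric, and symbols preserve it. Suppose $x\sim y\sim z$. Any word can be continued to merge $x$ with $y$, and then continued to merge $y$ with $z$. So stability is a congruence.

Given a relabeling $\bar\sigma$ of the quotient, put $\sigma_x=\bar\sigma_{[x]}$. For a class $\xi$ and a word $w$ in the new labels, follow $w$ from $\xi$ in the quotient, and let $w^\xi$ be the sequence of old labels along that path. The map $w\mapsto w^\xi$ is a bijection on words from the code of $\xi$, and
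$$
x\cdot_\sigma w=x\cdot w^\xi\qquad(x\in\xi).
$$
Hence two states of one old class can still be merged. If $[x]$ and $[y]$ are stable under $\bar\sigma$, any word can be continued until the two states lie in one old class, and then until they merge. □

### A.2 Two criteria

**Lemma A.1.** *If $\delta_x-\delta_y$ is a linear combination of indicators of minimal images in $\mathcal X_v$, then $x\sim y$.*

*Proof.* Write $\delta_x-\delta_y=\sum_kc_k\mathbf 1_{S_k}$. Summing coordinates gives $\sum_kc_k=0$. Let $z$ be a closed word at $v$ with minimal image. For any closed word $u$ at $v$, the word $uz$ maps each $S_k$ bijectively onto $\mathcal X_v\cdot z$. Thus $(\delta_x-\delta_y)uz=0$, so $uz$ merges $x$ and $y$. Every word from $v$ extends to a closed word. □

**Lemma A.2.** *If all sibling pairs are stable under a labeling, then its stable quotient is $\mathcal O$ and its residual gauge size is $r_*$.*

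*Proof.* Stability is a congruence containing the siblings, so it contains $\beta$. Stable pairs project to stable pairs of $\mathcal B$. Conversely, if two classes are stable in $\mathcal B$, any word can be continued until their representatives are $\beta$-related, and then until they merge. So the stable quotient is $\mathcal B/{\sim}$.

By concatenation, choose a word whose images in $\mathcal X$ and in $\mathcal B$ are both minimal. No two points of the first image can be merged, so they lie in distinct $\beta$-classes. The two images therefore have the same size. □

## B Proof of the one-point dichotomy

### B.1 Olson's inequality

**Lemma B.1 (Olson, 1984).** *Let $S$ generate a finite group $\Gamma$, with $1\in S$. If $A\subseteq\Gamma$ is nonempty and $AS\ne\Gamma$, then $|AS|\ge|A|+|S|/2$.*

*Proof.* Call such sets $A$ eligible for $S$. Let $\kappa(S)$ be the minimum of $|AS|-|A|$ over them, and call the minimizers fragments.

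If $A$ is a fragment, then $A^*=\Gamma\setminus AS$ satisfies $A^*S^{-1}\subseteq\Gamma\setminus A$. So $A^*$ is eligible for $S^{-1}$, and $|A^*S^{-1}|-|A^*|\le\kappa(S)$. By symmetry $\kappa(S)=\kappa(S^{-1})=:\kappa$, and $A^*$ is a fragment for $S^{-1}$.

Choose $A$ of least size among the fragments for $S$ and for $S^{-1}$. After exchanging $S$ with $S^{-1}$ if necessary, and translating on the left, we may assume that $A$ is a fragment for $S$ and $1\in A$. Suppose $A'=gA$ meets $A$. Then $A\cap A'$ is eligible, so
$$
|(A\cup A')S|\le|AS|+|A'S|-|(A\cap A')S|\le|AS|+|A|-|A\cap A'|=|A\cup A'|+\kappa.
$$
This bound is less than $|AS|+|A^*|=|\Gamma|$. Thus $A\cup A'$ is eligible and equality holds throughout. So $A\cap A'$ is a fragment, which forces $A'=A$.

Taking $g=a^{-1}$ for $a\in A$ shows that $A$ is a subgroup. It is proper and $S$ generates $\Gamma$, so $AS$ contains at least two cosets of $A$. Therefore $\kappa\ge|AS|/2\ge|S|/2$. □

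### B.2 Proof of Theorem 4.1

We use induction on $n=|\Omega|$. For $n=1$ the hypothesis cannot hold. Note that an eraser is common and merges $pf_0$ with $pf_1$, as one sees by taking $w$ empty and $w=f$.

A *subinstance* $(T,\Lambda,g)$ consists of:

- a proper subset $T\subset\Omega$;
- a transitive permutation group $\Lambda$ on $T$, each element of which is the restriction of both evaluations of some word;
- a word $g$ whose evaluations map $T$ into $T$ and differ at exactly one point of $T$.

By induction, a subinstance has an eraser or a witness. We read its words as words of the original instance, and use the following observation.

(∗) *If some word $u$ has $\Omega u_0\cup\Omega u_1\subseteq T$, then a witness for the subinstance is a witness for the original instance.*

Indeed, $\sum_{\lambda\in\Lambda}\mathbf 1_\Omega u_i\lambda$ is a positive multiple of $\mathbf 1_T$. So $R_i$ contains $\mathbf 1_T$ and all its images under words.

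**Step 1: suppose some common word is not injective.** Choose a common word $e$ with smallest image $T$. Replacing $e$ by a power, assume that it fixes $T$ pointwise.

For $\gamma\in\Gamma$, the word $e\gamma e$ is common. By minimality, $\gamma e$ permutes $T$. These permutations generate a transitive group $\Lambda$, because $t\gamma=t'\in T$ implies $t\gamma e=t'$.

If $e$ is an eraser, we are done. Otherwise choose a shortest $w$ such that $we$ is not common. Then $w=fw'$ with $w'e$ common, so the evaluations of $we$ differ exactly at $p$. Choose $\gamma$ with $p\in T\gamma$. Then $(T,\Lambda,\gamma we)$ is a subinstance.

If this subinstance had an eraser $e'$, then $ee'$ would be common with image smaller than $T$. So it has a witness, and (∗) applies with $u=e$.

From now on, assume that **every common word is bijective**. We will find a witness.

**Step 2: construct two retractions.** Among words whose evaluations differ exactly at $p$, choose $F$ to minimize the size of
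$$
Y=\Omega F_0\cup\Omega F_1.
$$
For $x\ne p$, write $xF$ for the shared value.

Suppose first that $Y=\Omega$. Both evaluations have rank at least $n-1$. They cannot both be bijective, so one of them, $h=F_i$, misses exactly one point $b$. The nonperiodic points of $h$ then form a single path $b,bh,\dots,bh^{L-1}$.

Let $m\ge1$ be a multiple of all cycle lengths of $h$. The maps $h^{L-1}$ and $h^{L-1+m}$ differ exactly at $b$. Their values $x,y$ there are merged by $h$, and
$$
\delta_x-\delta_y=\mathbf 1_\Omega h^{L-1}-\mathbf 1_\Omega h^{L-1+m}\in R_i.
$$
This is a witness.

Now suppose $Y\ne\Omega$. By transitivity, there are elements $\gamma$ with $p\notin Y\gamma$. For each of them, the evaluations of $F\gamma F$ agree away from $p$. They are not bijective, so they must differ at $p$. Their images have union $Y\gamma F\subseteq Y$. Minimality gives
$$
p\notin Y\gamma\quad\Longrightarrow\quad\gamma F\text{ induces the same permutation of }Y\text{ under both evaluations.}\tag{1}
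$$

Fix one such $\gamma$, and let $k$ be the order of its permutation. The evaluations of $F(\gamma F)^{k-1}\gamma$ differ exactly at $p$, map into $Y\gamma$, and fix $Y\gamma$ pointwise. This word is another minimizer, so (1) holds for it too.

After this replacement, $F_0$ and $F_1$ are retractions onto $Y$, and $p\notin Y$. Put
$$
H=\Omega\setminus Y,\qquad S=\{\gamma:p\notin Y\gamma\}=\{\gamma:p\gamma^{-1}\in H\}.
$$
The set $S$ contains the stabilizer of $p$. If that stabilizer has order $s$, then $|S|=s|H|$.

**Step 3: suppose $S$ generates $\Gamma$.** Let $\Lambda$ be generated by the permutations in (1). We claim that $\Lambda$ is transitive on $Y$.

Otherwise write $Y=Y_1\sqcup Y_2$, with both parts nonempty and $\Lambda$-invariant. For $k=1,2$, define
$$
A_k=\{\gamma:p\gamma\in Y_k\},\qquad N_k=\{x\ne p:xF\in Y_k\}.
$$
The sets $N_1,N_2$ partition $\Omega\setminus\{p\}$. Invariance gives $Y_k\gamma\subseteq N_k$ for $\gamma\in S$. Hence every element of $A_kS$ sends $p$ into $N_k$, and in particular $A_kS\ne\Gamma$. Lemma B.1 gives
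$$
s|N_k|\ge|A_kS|\ge s|Y_k|+\tfrac12s|H|.
$$
Adding the two inequalities yields $n-1\ge|Y|+|H|=n$. This contradiction proves the claim.

Choose $\gamma$ with $p\in Y\gamma$. Then $(Y,\Lambda,\gamma F)$ is a subinstance. An eraser $e'$ for it would have equal evaluations on $Y$ and would merge $pF_0$ with $pF_1$. Then $Fe'$ would be common and not bijective. So the subinstance has a witness, and (∗) applies with $u=F$.

**Step 4: otherwise, localize to a block.** Suppose $\Delta=\langle S\rangle\ne\Gamma$. Since $\Delta$ contains the stabilizer of $p$, the orbit $D=p\Delta$ is a proper subset of $\Omega$ whose translates partition $\Omega$. Call these translates blocks. We have $H=pS^{-1}\subseteq D$, so both $F_i$ fix every point outside $D$.

In the rest of the proof, words are over $\Gamma\cup\{F\}$. Let $Q_i\subseteq R_i$ be the span of the vectors $\mathbf 1_\Omega w_i$ for these words. Let $\widetilde Q_i\supseteq Q_i$ be the span of the restrictions of vectors in $Q_i$ to single blocks, extended by zero. Both spaces are $\Gamma$-invariant.

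If $\mu$ is the restriction of $\nu\in Q_i$ to a block, then $\mu F_i-\mu$ equals either $0$ or $\nu F_i-\nu$. It therefore lies in $Q_i$, and $\widetilde Q_i$ is $F_i$-invariant. Induction on the length of $w$ gives
$$
\mu w_i-\mu\gamma_w\in Q_i\qquad(\mu\in\widetilde Q_i),
$$
where $\gamma_w$ is the product of the group letters of $w$. If $\mu w_i=0$, it follows that $\mu\in Q_i$. In particular:

(∗∗) *If $x\ne y$, $\delta_x-\delta_y\in\widetilde Q_i$, and some $w_i$ merges $x$ and $y$, then $(i,x,y)$ is a witness.*

Among the supports of nonzero nonnegative vectors in $\widetilde Q_i$, call those of least size *$i$-packets*. Each $i$-packet lies in one block, because $\widetilde Q_i$ is closed under restriction to blocks. Both $\Gamma$ and $F_i$ send $i$-packets to $i$-packets, because a map cannot enlarge a support or annihilate a nonzero nonnegative vector. By transitivity, every point lies in an $i$-packet.

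If the $i$-packets are singletons, then $\widetilde Q_i=\mathbb R^\Omega$. In that case (∗∗) applies to $p$ and $pF_i$, which $F_i$ merges. So assume that packets of both kinds have at least two points.

Join two distinct points if they share a packet of either kind. This graph is $\Gamma$-invariant. Let $C\subseteq D$ be the component of $p$. Its setwise stabilizer $\Gamma_C$ is transitive on $C$. Averaging over $\Gamma_C$ the vector of an $i$-packet through $p$ gives
$$
\mathbf 1_C\in\widetilde Q_0\cap\widetilde Q_1.\tag{2}
$$

Deleting a leaf of a spanning tree leaves $C$ connected. By transitivity, $C\setminus\{p\}$ is connected too. The map $F$ sends adjacent points of $C\setminus\{p\}$ into a common packet, so it sends all of $C\setminus\{p\}$ into one component $C'$.

For each $i$, the point $p$ shares an $i$-packet with another point of $C$. Hence $pF_i\in C'$ as well. Choose $\gamma$ with $C'\gamma=C$, and put $g=F\gamma$. Then $(C,\Gamma_C|_C,g)$ is a subinstance.

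**Step 5: this subinstance has no eraser.** Suppose $e$ were one, written over $\Gamma_C\cup\{g\}$. These letters map $C$ into itself, and their two evaluations agree outside $C$. Follow a point $x\in\Omega$ through repeated copies of $e$, under both evaluations.

The two trajectories agree up to and including their first visit to $C$. If they never visit $C$, they always agree. Otherwise, let $k$ be least with $xe_0^k\in C$. The points $x,xe_0,\dots,xe_0^k$ are distinct, so $k\le n-1$.

After the first visit, the rest of $e^n$ therefore has the form $we$ for a word $w$ of the subinstance. Since $e$ is an eraser on $C$, we get $xe_0^n=xe_1^n$.

So $e^n$ is common on all of $\Omega$. It is not injective, since it merges $pg_0$ with $pg_1$. This contradicts our standing assumption.

The subinstance therefore has a witness $(i,x,y)$. By (2) and invariance, $\delta_x-\delta_y\in\widetilde Q_i$. Now (∗∗) completes the proof. □

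### B.3 Proof of Corollary 4.2

Regard each automaton as a world with one code. If $e$ is an eraser, then $ue$ and $fue$ are common for every word $u$. So $(ue)_0$ merges $pf_0$ and $pf_1$, and this pair is stable.

Suppose instead that $(i,x,y)$ is a witness. Summing the indicators of the $\Gamma$-translates of a minimal image gives a positive multiple of $\mathbf 1_\Omega$. So $R_i$ lies in the span of indicators of minimal images, and Lemma A.1 gives $x\sim y$.

Stability is a $\Gamma$-invariant equivalence relation. If $\Gamma$ is primitive and stability is nontrivial, all pairs are stable. Merging pairs in turn produces a constant map. □

## C Proofs of the positive results

### C.1 Proof of Theorem 5.1

Let $v=\pi(p)$, and index the two labelings by $0$ and $1$. Call a word common if it induces the same map on its whole source fibre under both. Every word avoiding $b$ and $b'$ is common.

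Choose a common closed word $e$ at $v$ with smallest image $T$, and replace it by an idempotent power. For each common closed word $u$ at $v$, minimality shows that $ue$ permutes $T$. These permutations form a group $\Lambda$.

By hypothesis, each $t\in T$ is sent to $p$ by a common closed word $u_t$. Then $u_te$ sends $t$ to $p\cdot e$. So $\Lambda$ is transitive.

**Case 1: $we$ is common for every word $w$ ending at $v$.** Let $z$ be any word from $\Phi(v,b)$ to $v$. Both $ze$ and $bze$ are common. Evaluating the latter at $p$ shows that $ze$ merges the two distinct states that $b$ produces from $p$ under the two labelings. Every word from $\Phi(v,b)$ extends to such a $z$, so these states are stable.

**Case 2: some such $we$ is not common.** Choose $w$ shortest. Deleting the first symbol of $we$ leaves a common word, so that symbol is $b$ or $b'$. Hence $w$ is closed at $v$, and the evaluations of $we$ differ exactly at $p$.

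Fix $t\in T$. The word $u_t$ is injective on $T$, since $u_te$ is. Therefore $f=u_twe$ induces two maps $T\to T$ that differ exactly at $t$. Apply Theorem 4.1 to $(T,\Lambda,f)$.

An eraser $e'$ would make $ee'$ a common closed word with image smaller than $T$. So there is a witness $(i,x,y)$.

Under labeling $i$, the set $T$ contains a minimal image $S$: apply $e$ to any minimal image in $\mathcal X_v$. The sum $\sum_{\lambda\in\Lambda}\mathbf 1_{S\lambda}$ is a positive multiple of $\mathbf 1_T$. Thus $\mathbf 1_T$ and its images under closed words are linear combinations of indicators of minimal images. So is $\delta_x-\delta_y$, and Lemma A.1 gives $x\sim y$. □

### C.2 Proof of Theorem 5.2

We use induction on $|\mathcal X|$. If every admissible bundle is bunched, any labeling satisfies the first assertion. Otherwise choose an admissible bundle, symbols $b,b'$ in it, and a state $p$ with $p\cdot b\ne p\cdot b'$.

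If the bundle is binary, deleting its edges leaves the graph strongly connected. The hypothesis of Theorem 5.1 then already holds.

If it is not binary, let $a$ be a third symbol in it. For each state $x\ne p$, select the first edge of a shortest path from $x$ to $p$. Whenever the selected edge belongs to this bundle, relabel at $x$ so that it carries $a$. Only one edge is selected at each state, so these choices do not conflict. Following selected edges takes every state to $p$ without using $b$ or $b'$.

In both cases, Theorem 5.1 gives two explicit labelings, one of which has a nontrivial stable pair. Its stable quotient is a smaller world, in which every originally admissible bundle is still admissible. Apply the induction hypothesis there and lift by Lemma 2.3. Sibling pairs project to sibling pairs, so those of admissible bundles are stable under the lifted labeling.

If all bundles are admissible, Lemma A.2 identifies the stable quotient with $\mathcal O$ and gives $r(\sigma)=r_*$.

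There are at most $|\mathcal X|$ rounds. Each needs connectivity tests, a shortest-path search, and two stability computations. In the graph on pairs of states within fibres, a pair can be merged exactly when it reaches the diagonal. It is stable exactly when it reaches no pair that cannot be merged. Each round therefore takes polynomial time. □

## D Proof of the canonical factor theorem

Put $M=M(\mathcal G)$. For any right-resolver onto $M$, the map to its stable quotient is synchronizing, because paths from a vertex of the quotient correspond bijectively to words from its code. Theorem 5.2 therefore gives $\mathcal O\le_S\mathcal G$.

By uniqueness, every right-resolving factor of $\mathcal G$ has minimal factor $M$. The graph $\mathcal O$ is a quotient of $\mathcal B$, so all its bundles are bunched, and it is bunchy.

Now let $\Psi:\mathcal G\to\mathcal H$ be any synchronizing right-resolver. Uniqueness of the vertex map onto $M$ shows that $\Psi$ sends the edges over each bundle onto the edges over the same bundle. Hence every bundle of $\mathcal H$ is admissible. By Theorem 5.2, there is a right-resolver $\Theta:\mathcal H\to M$ whose stable quotient $\mathcal Q$ is bunchy. We have $\mathcal Q\le_S\mathcal H$.

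Two vertices of $\mathcal G$ are stable for $\Theta\circ\Psi$ exactly when their images are stable for $\Theta$. The forward direction follows by projection. For the converse, continue any word until the images merge. The two vertices then lie in one fibre of $\Psi$, so a further path in $\mathcal H$ merges them.

Thus $\mathcal Q$ is also the stable quotient of $\Theta\circ\Psi$. Since $\mathcal Q$ is bunchy, all sibling pairs of $\mathcal G$ are stable under this labeling. Lemma A.2 gives $\mathcal Q\cong\mathcal O$.

Hence $\mathcal O\le_S\mathcal H$ for every $\mathcal H\le_S\mathcal G$, and every $\le_S$-minimal such $\mathcal H$ is isomorphic to $\mathcal O$. This proves Theorem 6.1. □
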